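\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\Ttil}{\widetilde{\mathcal{T}}}

\title{A short proof that variance-reduced $Q$-learning\\ is minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wainwright's guarantees for variance-reduced
$Q$-learning. Geometric convergence over epochs and the minimax sample
complexity both follow from one recursion, which rests on two elementary
lemmas. The first controls an epoch by H\"older's inequality. The second
controls the recentering error by applying the Bellman operator to a
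quadratic function of the optimal $Q$-function. We also show that the
original convergence theorem is false for runs of a single epoch. We prove it
as stated for every larger number of epochs, and for a single epoch after
lengthening that epoch by a logarithmic factor.
\end{abstract}

\section{Introduction}

A basic problem in reinforcement learning is to estimate the optimal
$Q$-function $\theta^*$ of a $\gamma$-discounted Markov decision process
(MDP) from sampled transitions. Up to logarithmic factors, accuracy
$\epsilon$ in the $\ell_\infty$-norm requires
$\epsilon^{-2}(1-\gamma)^{-3}$ samples per state-action pair in the worst
case~\cite{AMK13}. Ordinary $Q$-learning needs a further factor of
$1/(1-\gamma)$~\cite{Li21}. Wainwright~\cite{Wai19} removed this factor by
recentering the updates in the manner of the SVRG method~\cite{JZ13}. His main
theorem is an instance-dependent error bound that halves with each epoch, and
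a second argument gives the minimax rate. This paper derives both results
from one short argument.

\paragraph{Related work and contributions.}
The proof in~\cite{Wai19} sandwiches the iterates around an auxiliary process
of averaged noise~\cite{Wai19CC}. It controls that process by an induction on
moment generating functions and a union bound over time, and it imports a
separate bound for the first epoch. The minimax rate needs a second induction
over epochs, the resolvents of two policies, the total variance lemma of Azar
et al.~\cite{AMK13}, and a self-bounding step. Later work builds on this
analysis to obtain instance-optimal bounds~\cite{KXWJ21} and, for a modified
algorithm, shorter epochs~\cite{BM24}. The most elementary treatment of
contractive stochastic approximation known to us, by Chandak~\cite{Cha26},
also uses averaged noise, auxiliary iterates and a union bound over time.

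We replace these steps by two observations.
\begin{itemize}
\item After rescaling, each entry of the error is at most a convex combination
of its previous value and the previous maximum, plus independent noise.
H\"older's inequality turns this into a telescoping bound on exponential
moments (Lemma~\ref{LemHolder}). One lemma then covers all epochs, with no
auxiliary process and no union bound over time.
\item For small $\eta$, the maps $z\mapsto z\mp\eta z^2$ are increasing, so
they commute with the maximum over actions. Applied to $\theta^*$, they give
explicit comparison functions whose curvature cancels the variance of the
recentering error (Lemma~\ref{LemQuad}). No policy or resolvent appears.
\end{itemize}

The original statement needs one correction: it fails for a single epoch when
$\gamma$ is extremely close to one (Proposition~\ref{PropCounter}). The base
case of the induction in~\cite{Wai19} therefore fails as well, and a
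logarithmic factor has to be restored there. Our main argument absorbs this
factor unless $1-\gamma$ is doubly exponentially small in the number of
epochs. Appendix~\ref{AppCorner} handles that corner whenever there are at
least two epochs. Apart from Hoeffding's lemma, the only cited result used in
our proofs is a deterministic bound for nonexpansive maps~\cite{CSV14}, and it
is used only in that appendix.

Several ingredients come from earlier work. Centering an epoch at the fixed
point of a perturbed Bellman operator is taken from~\cite{Wai19}. Soft maxima
with a varying temperature are standard in online learning~\cite{CBL06}.
Exponential moments of smoothed norms~\cite{CMZ25} and log-sum-exp
potentials~\cite{CLPZ26} have been used in stochastic approximation. The
second-moment calculation in Lemma~\ref{LemQuad} is the one behind the total
variance lemma~\cite{AMK13,Li21}. Concave transforms of $Q$-functions appear
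in~\cite{Ada23}, and Peng~\cite{Peng26} analyzes ordinary $Q$-learning through
upper and lower comparison functions. Our counterexample exploits the familiar
upward bias of the maximum over actions~\cite{vH10,Li21}.

Section~\ref{SecBackground} gives background, Section~\ref{SecMain} states the
results, and Section~\ref{SecProofs} contains the main argument. The two
lemmas are proved in Appendix~\ref{AppLemmas}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the $\ell_\infty$-norm and $\max X$ for the largest
entry of $X$. Inequalities, squares and variances are taken entrywise, and
scalars are identified with constant arrays. The symbol $\lesssim$ hides a
universal constant.

\section{Background}\label{SecBackground}

\subsection{Markov decision processes and Bellman operators}

Consider a finite MDP with $D$ state-action pairs $(x,u)$, discount factor
$\gamma\in(0,1)$ and rewards $|r|\le r_{\max}$. We exclude the trivial case
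$r=0$. Let $V_\theta(x)=\max_u\theta(x,u)$, and let $Pf(x,u)$ be the expected
value of $f$ at the state that follows $(x,u)$. A \emph{sample} consists of one
next state $x'(x,u)$ for every pair, and all draws are independent. The
Bellman operator and its unbiased one-sample estimate are
\[
\T\theta=r+\gamma PV_\theta,\qquad
\That\theta(x,u)=r(x,u)+\gamma V_\theta(x'(x,u)).
\]
Directly from these definitions,
\begin{equation}\label{EqContract}
\T\theta-\T\theta'\le\gamma\max(\theta-\theta'),\qquad
\That\theta-\That\theta'\le\gamma\max(\theta-\theta').
\end{equation}
In particular, both are $\gamma$-contractions. Let $\theta^*$ be the fixed
point of $\T$, let $\sigma^2=\var(\That\theta^*)$, and set
\[
h=1-\gamma,\quad \ell=\log(e/h),\quad
b_0=\|\sigma\|+h\|\theta^*\|,\quad
\beta=r_{\max}/\sqrt h,\quad b=\min\{b_0,\beta\}.
\]
Since $\|\theta^*\|\le r_{\max}/h$, we have $0<h\|\theta^*\|\le b$.

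\subsection{Exponential moments}

Fix the number of epochs $M\ge1$ and a failure probability $\delta\in(0,1)$.
Put $L=\log(8MD/\delta)$ and $p=De^{-L}=\delta/(8M)$. For a bounded random
array $X$ with $D$ entries and a temperature $s>0$, define
\[
\Phi_s(X)=\max_i\; s\log\E e^{X(i)/s}.
\]
By Jensen's inequality, $\Phi_s(X)$ is nonincreasing in $s$. By Markov's
inequality,
\begin{equation}\label{EqTail}
\max X\le\Phi_s(X)+sL\qquad\text{with probability at least }1-p.
\end{equation}
A real random variable $Y$ with mean zero satisfies
\begin{align}
s\log\E e^{Y/s}&\le\tau^2/(2s)
 &&\text{if $Y$ lies in an interval of length $2\tau$},\label{EqHoeffding}\\
s\log\E e^{Y/s}&\le\var(Y)/s &&\text{if }|Y|\le s.\label{EqVariance}
\end{align}
The first bound is Hoeffding's lemma~\cite{Hoe63}, and the second follows from
$e^y\le1+y+y^2$ for $|y|\le1$. Finally, let $\bar Y$ be the average of $N$
independent copies of a mean-zero array $Y$ with $\|Y\|\le s$.
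By~\eqref{EqVariance}, the arrays $\pm N\bar Y-N\var(Y)/s$ have $\Phi_s\le0$,
so~\eqref{EqTail} gives
\begin{equation}\label{EqAverage}
|\bar Y|\le\frac{\var(Y)}{s}+\frac{sL}{N}
\qquad\text{with probability at least }1-2p.
\end{equation}

\section{Variance-reduced $Q$-learning}\label{SecMain}

\subsection{The algorithm}

The algorithm of~\cite{Wai19} starts from a point $\bar\theta_0$ and runs for
$M$ epochs. Epoch $m$ takes the input $\bar\theta=\bar\theta_{m-1}$ and
computes the average $\Ttil\bar\theta$ of $\That\bar\theta$ over $N_m$ fresh
samples. It then sets $\theta_1=\bar\theta$ and, with a fresh sample for each
$k=1,\dots,K$, computes
\begin{equation}\label{EqUpdate}
\theta_{k+1}=(1-\lambda_k)\theta_k
+\lambda_k\big\{\That_k\theta_k-\That_k\bar\theta+\Ttil\bar\theta\big\},
\qquad\lambda_k=\frac1{1+hk}.
\end{equation}
Its output is $\bar\theta_m=\theta_{K+1}$. We require
\begin{equation}\label{EqParams}
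\kappa:=\frac{h^3K}{L}\ge c_1
\qquad\text{and}\qquad N_m\ge c_2\,\frac{4^mL}{h^2}.
\end{equation}
These conditions include the choices made in~\cite{Wai19}, which are
$K=c_1(L+\log(1/h))/h^3$ and $N_m=c_24^mL/h^2$, rounded up.

\subsection{Geometric convergence over epochs}

\begin{theorem}\label{ThmMain}
Run the algorithm from $\bar\theta_0=0$ with parameters
satisfying~\eqref{EqParams}. The bound
\begin{equation}\label{EqMain}
\|\bar\theta_M-\theta^*\|\le\frac{\|\sigma\|+(1-\gamma)\|\theta^*\|}{2^M}
\end{equation}
holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $c_1=c_2=2560$ and $\ell\le2^M\kappa/128$;
\item[(b)] $c_1$ is a sufficiently large universal constant, $c_2=2560$, and
$M\ge2$.
\end{enumerate}
\end{theorem}

Part (b) is Theorem 1 of~\cite{Wai19} for every $M\ge2$ and every $\gamma$. The
condition on $\ell$ in part (a) is automatic when $\ell\le20\cdot2^M$. Thus
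part (a) alone covers every $M\ge1$ when $1-\gamma\ge e^{-39}$. It also covers
every $M$ and every $\gamma$ if in addition $K\ge64\ell L/h^3$. The only case
of the original statement left out is $M=1$ with unrestricted $\gamma$, and
that case is false.

\begin{proposition}[A single epoch]\label{PropCounter}
Fix any $c_1>0$ and $\delta\in(0,1)$. Let $M=1$, $\bar\theta_0=0$ and
$K=\lceil c_1(L+\log(1/h))/h^3\rceil$. There is a sequence of two-state MDPs
along which the probability of~\eqref{EqMain} tends to zero.
\end{proposition}

\noindent The construction is given in Appendix~\ref{AppCounter}.

\subsection{Total number of samples and the worst case}

With the smallest parameters allowed by~\eqref{EqParams}, the number of
samples is
\begin{equation}\label{EqCount}
MK+\sum_{m=1}^MN_m\lesssim\frac{ML}{h^3}+\frac{4^ML}{h^2}.
\end{equation}
Taking $M=\max\{2,\lceil\log_2(b_0/\epsilon)\rceil\}$ in
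Theorem~\ref{ThmMain} gives accuracy $\epsilon$ from
$O(ML/h^3+b_0^2L/(\epsilon h)^2)$ samples, which is Corollary 1
of~\cite{Wai19}. The same proof also gives the worst-case guarantee.

\begin{proposition}[Minimax optimality]\label{PropMinimax}
Suppose that~\eqref{EqParams} holds with $c_1=c_2=2560$. For any initial
point, with probability at least $1-\delta$,
\begin{equation}\label{EqAnyStart}
\|\bar\theta_M-\theta^*\|\le\frac{\|\bar\theta_0-\theta^*\|}{4^M}
+\frac{b}{2^{M+1}}.
\end{equation}
On this event, the error is at most $\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\|\bar\theta_0-\theta^*\|\le\beta$ and $M\ge\log_2(\beta/\epsilon)$;
\item[(b)] $\bar\theta_0=0$, $\epsilon\le r_{\max}$ and
$M=\lceil\log_2(2\beta/\epsilon)\rceil$.
\end{enumerate}
In case (b), the smallest admissible parameters use
$O\big((r_{\max}^2/\epsilon^2+\ell)\,L/(1-\gamma)^3\big)$ samples.
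\end{proposition}

Case (a) is Proposition 1 of~\cite{Wai19}. Case (b) attains the cubic scaling
in one run from zero, without the restart used there.

\section{Proofs}\label{SecProofs}

We prove Theorem~\ref{ThmMain}(a) and Proposition~\ref{PropMinimax} here.
Theorem~\ref{ThmMain}(b) is completed in Appendix~\ref{AppCorner}.

\subsection{Proof of Theorem~\ref{ThmMain}(a)}

\subsubsection{Roadmap}

Write $d_m=\|\bar\theta_m-\theta^*\|$. We bound $d_1$, and then bound $d_m$ in
terms of $d_{m-1}$. Both steps start from the same observation. Within an
epoch, condition on $\bar\theta$ and $\Ttil\bar\theta$, and fix a reference
point $q$ and a sign. By~\eqref{EqContract} and~\eqref{EqUpdate}, the error
$\Delta_k=\pm(\theta_k-q)$ satisfies
\begin{equation}\label{EqError}
\Delta_{k+1}\le(1-\lambda_k)\Delta_k+\lambda_k\{\gamma\max\Delta_k+\xi_k\},
\qquad\text{with $\xi_k$ independent of $\Delta_k$},
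\end{equation}
where
\begin{equation}\label{EqNoise}
\xi_k=\pm(\That_kq-\That_k\bar\theta+\Ttil\bar\theta-q),\qquad
\E\xi_k=\pm(\T q+W-q),\qquad W:=\Ttil\bar\theta-\T\bar\theta.
\end{equation}

\begin{lemma}[Error after $K$ steps]\label{LemHolder}
Let bounded random arrays $\Delta_k,\xi_k$ satisfy~\eqref{EqError} for
$1\le k\le K$, and let $\kappa=h^3K/L\ge1$. Suppose that, for some constants
$\tau,B\ge0$,
\[
\Delta_1\le\tau+B\qquad\text{and}\qquad
\Phi_s(\xi_k)\le\tau^2/s+B\,\mathbf 1\{s<B\}
\quad\text{for all $k$ and all $s>0$}.
\]
Then, with probability at least $1-p$,
\[
\max\Delta_{K+1}\le\frac{6\tau+2hB}{\sqrt\kappa}+\frac{4hB\ell}{\kappa}.
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{AppHolder}.

\subsubsection{The first epoch}

For $\bar\theta=0$ we have $\That_k\bar\theta=\Ttil\bar\theta=r$. With
$q=\theta^*$, the noise $\xi_k=\pm(\That_k\theta^*-\theta^*)$ has mean zero and
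variance $\sigma^2$, and it is bounded by $2\|\theta^*\|$.
By~\eqref{EqVariance}, Lemma~\ref{LemHolder} applies to both signs with
$\tau=\|\sigma\|$ and $B=2\|\theta^*\|$. Hence
\begin{equation}\label{EqFirst}
d_1\le\Big(\frac6{\sqrt\kappa}+\frac{8\ell}{\kappa}\Big)b_0
\qquad\text{with probability at least }1-2p.
\end{equation}

\subsubsection{A general epoch}

Consider any epoch $m\ge1$, condition on its input $\bar\theta$, and write
$d=d_{m-1}$. We take as reference point the fixed point $\hat\theta$ of the
contraction $\theta\mapsto\T\theta+W$. The next lemma, proved in
Appendix~\ref{AppQuad}, locates this point.

\begin{lemma}[Perturbed fixed point]\label{LemQuad}
If $|W|\le\eta\sigma^2+w$ for scalars $0\le\eta\le1/(2\|\theta^*\|)$ and
$w\ge0$, then $\|\hat\theta-\theta^*\|\le(2\eta b^2+w)/h$.
\end{lemma}

Put $t=2^{-m}h/50$ and $s=(b+d)/t$. Then $L/N_m\le t^2$ and
$s\ge100(\|\theta^*\|+d)$. The array $W$ is an average of $N_m$ independent
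copies of $\That\bar\theta-\T\bar\theta$, which is bounded by
$2(\|\theta^*\|+d)$ and has variance at most $2\sigma^2+2d^2$.
By~\eqref{EqAverage}, we have $|W|\le(2\sigma^2+2d^2)/s+st^2$ with probability
at least $1-2p$. Lemma~\ref{LemQuad} with $\eta=2/s$ then gives
\begin{equation}\label{EqBias}
\|\hat\theta-\theta^*\|\le\frac1h\Big(\frac{4b^2+2d^2}{s}+st^2\Big)
\le\frac{5t(b+d)}h=\frac{b+d}{10\cdot2^m}.
\end{equation}

Now condition on $W$ as well, and take $q=\hat\theta$ in~\eqref{EqNoise}. Each
entry of $\xi_k$ has mean zero and lies in an interval of length $2\tau$, where
$\tau=\|\bar\theta-\hat\theta\|$. By~\eqref{EqHoeffding},
Lemma~\ref{LemHolder} applies with $B=0$. It gives
$\|\bar\theta_m-\hat\theta\|\le\|\bar\theta-\hat\theta\|/8$ with probability at
least $1-2p$. By the triangle inequality and~\eqref{EqBias},
\begin{equation}\label{EqEpoch}
d_m\le\frac{d_{m-1}}8+\frac98\|\hat\theta-\theta^*\|
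\le\frac{d_{m-1}}4+\frac{b}{4\cdot2^m}
\qquad\text{with probability at least }1-4p.
\end{equation}

\subsubsection{Combining the bounds}

Inequality~\eqref{EqEpoch} says that
$2^md_m\le\frac12(2^{m-1}d_{m-1})+b/4$. Iterating it shows that, for any fixed
$0\le m\le M$,
\begin{equation}\label{EqUnroll}
d_M\le4^{m-M}d_m+2^{-M-1}b
\qquad\text{with probability at least }1-4(M-m)p.
\end{equation}
Take $m=1$ and insert~\eqref{EqFirst}. Since $b\le b_0$ and
$\ell\le2^M\kappa/128$,
\[
\frac{2^Md_M}{b_0}\le2^{2-M}\Big(\frac18+\frac{8\ell}\kappa\Big)+\frac12
\le\frac14+\frac14+\frac12=1.
\]
The total failure probability is at most $4Mp\le\delta$. \qed

\subsection{Proof of Proposition~\ref{PropMinimax}}

The proof of~\eqref{EqUnroll} did not use the initial point, and its case
$m=0$ is~\eqref{EqAnyStart}. In case (a), the right-hand side is at most
$2^{-M}\beta\le\epsilon$. In case (b), we have $d_0\le r_{\max}/h$, so the
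right-hand side is at most $\epsilon^2/(4r_{\max})+\epsilon/4\le\epsilon$. The
sample count follows from~\eqref{EqCount}, because
$4^M\le16r_{\max}^2/(h\epsilon^2)$ and
$M\lesssim\ell+r_{\max}^2/\epsilon^2$. \qed

\section{Discussion}

The instance-dependent bound and the minimax bound are the two halves of the
minimum $b=\min\{b_0,\beta\}$ in the recursion~\eqref{EqEpoch}.
Lemma~\ref{LemHolder} uses only the one-sided contraction
property~\eqref{EqContract}, so it applies to other recursions with that
property. For a single epoch, our upper bound loses a factor of order $\ell$,
while the counterexample exhibits a loss of order $\log\ell$. We have not
determined the exact order.

\appendix

\section{Auxiliary lemmas for Theorem~\ref{ThmMain}}\label{AppLemmas}

\subsection{Proof of Lemma~\ref{LemHolder}}\label{AppHolder}

By taking a limit, we may assume that $\tau>0$. Set
$Z_k=(\gamma+hk)\Delta_k$, so that $Z_1=\Delta_1$ and
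$Z_{k+1}=\Delta_{k+1}/\lambda_k$. Dividing~\eqref{EqError} by $\lambda_k$ gives
\[
Z_{k+1}\le(1-\alpha_k)Z_k+\alpha_k\max Z_k+\xi_k,
\qquad\alpha_k:=\frac{\gamma}{\gamma+hk}\le\frac1{hk}.
\]
Use independence, then H\"older's inequality, and then bound the maximum by a
sum:
\[
\E e^{Z_{k+1}(i)/s}\le\E e^{\xi_k(i)/s}\,
\Big(\E e^{Z_k(i)/s}\Big)^{1-\alpha_k}
\Big(\sum_j\E e^{Z_k(j)/s}\Big)^{\alpha_k}.
\]
The sum has $D\le e^L$ terms. Taking logarithms therefore yields
\begin{equation}\label{EqOneStep}
\Phi_s(Z_{k+1})\le\Phi_s(Z_k)+\Phi_s(\xi_k)+s/a_k,\qquad a_k:=hk/L.
\end{equation}

At step $k$, use the temperature $s_k=\tau\sqrt{a_k}+B\min\{1,a_k\}$. By
hypothesis,
\[
\Phi_{s_k}(\xi_k)\le\tau/\sqrt{a_k}+B\min\{1,1/a_k\}=s_k/a_k.
\]
Since $s_k$ increases with $k$ and $\Phi_s$ is nonincreasing in $s$, the
inequalities~\eqref{EqOneStep} telescope. Comparing sums with integrals, and
noting that $a_K=\kappa/h^2\ge1$, we obtain
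\[
\Phi_{s_K}(Z_{K+1})\le\tau+B+2\sum_{k=1}^K\frac{s_k}{a_k}
\le\tau+B+4\tau\sqrt{\frac{LK}h}+\frac{2BL}h(1+\log a_K).
\]
The tail bound~\eqref{EqTail} adds $s_KL=\tau\sqrt{hKL}+BL$. Thus, with
probability at least $1-p$,
\[
\max\Delta_{K+1}
\le\frac1{hK}\Big\{6\tau\sqrt{\frac{LK}h}+\frac{BL}h(4+2\log a_K)\Big\}
=\frac{6\tau}{\sqrt\kappa}+\frac{hB}\kappa(4\ell+2\log\kappa).
\]
The claim follows from $\log\kappa\le\sqrt\kappa$. \qed

\subsection{Proof of Lemma~\ref{LemQuad}}\label{AppQuad}

For any array $q$, any scalar $a$ and either sign,
\begin{equation}\label{EqCompare}
\pm(\T q+W-q)\le a\quad\Longrightarrow\quad\pm(\hat\theta-q)\le a/h.
\end{equation}
Indeed, by~\eqref{EqContract}, the array $X=\pm(\hat\theta-q)$ satisfies
$X\le\gamma\max X+a$. Taking $q=\theta^*$ and $a=\eta b_0^2+w$ proves the lemma
when $b=b_0$.

For $b=\beta$, write $V=V_{\theta^*}$ and take
$q_\pm=\theta^*\mp\eta(\theta^*)^2$. The maps $z\mapsto z\mp\eta z^2$ are
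nondecreasing for $|z|\le\|\theta^*\|$, so $V_{q_\pm}=V\mp\eta V^2$. Hence
\[
\pm(\T q_\pm-q_\pm)=-\eta\big\{\gamma P(V^2)-(\theta^*)^2\big\}.
\]
Since $\gamma PV=\theta^*-r$ and $|r\theta^*|\le\beta^2$,
\[
\gamma P(V^2)\ge\gamma^2P(V^2)=\sigma^2+(\theta^*-r)^2
\ge\sigma^2+(\theta^*)^2-2\beta^2.
\]
The variance cancels against the bound on $W$, which leaves
$\pm(\T q_\pm+W-q_\pm)\le2\eta\beta^2+w$. The lemma follows
from~\eqref{EqCompare} and $q_+\le\theta^*\le q_-$. \qed

\section{Proof of Theorem~\ref{ThmMain}(b)}\label{AppCorner}

Let $h_0$ be a small universal constant, and take
$c_1=\max\{2560,\,32\log(e/h_0)\}$. Part (a) covers $h\ge h_0$, so assume that
$h<h_0$. We show that $d_2\le b_0/8$ with probability at least $1-10p$.
Then~\eqref{EqUnroll} with $m=2$ gives~\eqref{EqMain}, with failure probability
at most $(4M+2)p\le\delta$.

The idea is that the first epoch leaves a small Bellman residual. This lets the
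second epoch gain a power of $h$, which outweighs the logarithm
in~\eqref{EqFirst}. Put $R=\ell b_0$. We use the following theorem of
Cominetti, Soto and Vaisman~\cite{CSV14}.
\begin{quote}
Let $C$ be a bounded convex subset of a normed space, and let $F:C\to C$ be
nonexpansive. If $y_1\in C$ and $y_{k+1}=(1-\mu_k)y_k+\mu_kFy_k$ with
$\mu_k\in(0,1)$, then
$\|Fy_{n+1}-y_{n+1}\|\le\operatorname{diam}(C)\big/
\sqrt{\pi\sum_{k=1}^n\mu_k(1-\mu_k)}$.
\end{quote}

\subsection{The residual after the first epoch}

We claim that, with probability at least $1-4p$,
\begin{equation}\label{EqResidual}
\|\bar\theta_1-\theta^*\|\le R\qquad\text{and}\qquad
\|\T\bar\theta_1-\bar\theta_1\|\le3h^{1/4}R.
\end{equation}
Let $j=\lfloor(1-\sqrt h)K\rfloor\ge K/2$, so that
$\sqrt hK\le K-j\le2\sqrt hK$. Let $C$ be the closed ball of radius $R/2$
around $\theta^*$, which $\T$ maps into itself. By~\eqref{EqFirst} with $j$ in
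place of $K$, we have $\theta_{j+1}\in C$ with probability at least $1-2p$.
Condition on such a $\theta_{j+1}$, and continue from it without noise:
\[
y_{j+1}=\theta_{j+1},\qquad y_{k+1}=(1-\lambda_k)y_k+\lambda_k\T y_k.
\]
For $j<k\le K$ we have $\lambda_k(1-\lambda_k)\ge1/(4hK)$. The quoted theorem
therefore gives $\|\T y_{K+1}-y_{K+1}\|\le2h^{1/4}R$.

The differences $\Delta_k=\pm(\theta_k-y_k)$ start at zero and
satisfy~\eqref{EqError} with $\xi_k=\pm(\That_ky_k-\T y_k)$. This noise has mean
zero and standard deviation at most $\|\sigma\|+R/2\le2R$, and it is bounded by
$2\|y_k\|\le3R/h$. Take the fixed temperature $s=R\sqrt\kappa/h$, for which
$R^2/s=sL/(hK)=hR/\sqrt\kappa$. Sum~\eqref{EqOneStep} over $j<k\le K$, and
use~\eqref{EqVariance} and~\eqref{EqTail}. With probability at least $1-2p$,
\[
\|\bar\theta_1-y_{K+1}\|
\le\frac{K-j}{hK}\Big(\frac{4R^2}s+\frac{2sL}{hK}\Big)+\frac{sL}{hK}
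\le\frac{13\sqrt h\,R}{\sqrt\kappa}\le\frac{\sqrt h\,R}2.
\]
The triangle inequality now gives~\eqref{EqResidual}.

\subsection{A variant of Lemma~\ref{LemQuad}}

Condition on an input $\bar\theta=\bar\theta_1$ satisfying~\eqref{EqResidual},
and let $v=\var(\That\theta^*-\That\bar\theta)$. Suppose that $|U|\le\eta v+w$
with $0\le\eta\le1/(4R)$. We claim that the fixed point $\theta_U$ of $\T+U$
satisfies
\begin{equation}\label{EqVariant}
\|\theta_U-\theta^*\|\le(16\eta h^{1/4}R^2+w)/h.
\end{equation}

Define $G=R+\theta^*-\bar\theta$ and $g=R+V_{\theta^*}-V_{\bar\theta}$, both
with values in $[0,2R]$, and take $q_\pm=\theta^*\mp\eta G^2$. Let
$\Gamma(x,u)=V_{\theta^*}(x)-\theta^*(x,u)\ge0$. Then $g-G\le\Gamma$, and so
$\eta(g^2-G^2)\le\Gamma$. Using this at every action gives
$V_{q_+}\le V_{\theta^*}-\eta g^2$. Using it at an action with $\Gamma=0$ gives
$V_{q_-}\ge V_{\theta^*}+\eta g^2$. Hence
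\[
\pm(\T q_\pm-q_\pm)\le-\eta\big\{\gamma P(g^2)-G^2\big\}.
\]
By~\eqref{EqResidual}, we have
$\gamma Pg=G-hR-(\T\bar\theta-\bar\theta)\ge G-4h^{1/4}R$. Consequently,
\[
\gamma P(g^2)\ge v+(\gamma Pg)^2\ge v+G^2-16h^{1/4}R^2.
\]
Now~\eqref{EqVariant} follows from~\eqref{EqCompare}, with $U$ in place of $W$,
and from $q_+\le\theta^*\le q_-$.

\subsection{The second epoch}

Let $B=h^{-7/8}R$, which is at least $12R$ for small $h_0$. Split $W$ into
$\Ttil\theta^*-\T\theta^*$ and a remainder, whose summands have variance $v$
and are bounded by $2R$. Apply~\eqref{EqAverage} to the first part with
$s=200b_0/h$, and to the remainder with $s=B$. Since $L/N_2\le(h/200)^2$, with
probability at least $1-4p$ we have
\[
|W|\le hb_0/100+v/B+Bh^2.
\]
Condition on such a $W$, and let $\hat\theta_\pm$ be the fixed point of
$\T+W\pm2v/B$. For small $h_0$, the bound~\eqref{EqVariant} with $\eta=3/B$
gives
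\[
\|\hat\theta_\pm-\theta^*\|\le b_0/100+49h^{1/8}\ell\,b_0\le b_0/50.
\]

Take $q=\hat\theta_\pm$ in~\eqref{EqNoise}, with the matching sign. The noise
$\xi_k$ has mean $-2v/B$ and variance at most $2v+2(b_0/50)^2$. It differs from
its mean by at most $4R\le B$, so that $\xi_k\le B$. For $s\ge B$, the negative
mean cancels the term $2v/s$ coming from~\eqref{EqVariance}, and so
$\Phi_s(\xi_k)\le\tau^2/s$ with $\tau=b_0/25$. Also $\Delta_1\le2R\le B$. By
Lemma~\ref{LemHolder}, with probability at least $1-2p$, we have
$\pm(\bar\theta_2-\hat\theta_\pm)\le\tau/8+hB\ell$ for both signs. Therefore
\[
d_2\le\Big(\frac1{50}+\frac1{200}+h^{1/8}\ell^2\Big)b_0\le\frac{b_0}8
\]
for small $h_0$. The failure probabilities add up to $10p$. \qed

\section{Proof of Proposition~\ref{PropCounter}}\label{AppCounter}

Let $h=2^{-n}$ with $n$ large. In this appendix, implied constants may depend
on $c_1$ and $\delta$. There are two states and $h^{-3}$ identical actions, so
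that $K=\Theta(n/h^3)$. State $1$ is absorbing and has reward $h$. State $0$ has
reward zero. From state $0$, each action \emph{jumps} to state $1$ with
probability $h^2$, and otherwise stays. Then $\theta^*(1,u)=1$,
$0\le\theta^*(0,u)\le h$ and $\|\sigma\|\le h$, so that $b_0\le2h$.

\paragraph{The rescaled iterates.}
The first epoch is ordinary $Q$-learning, and~\eqref{EqUpdate} gives
$(\gamma+hk)\theta_k(1,u)=h(k-1)$. With $z_k(u)=(\gamma+hk)\theta_k(0,u)$ and
$\alpha_k=\gamma/(\gamma+hk)$, it also gives
\[
z_{k+1}(u)=(1-\alpha_k)z_k(u)+\alpha_k\cdot
\begin{cases}
h(k-1)&\text{if $u$ jumps in sample $k$},\\
\max z_k&\text{otherwise}.
\end{cases}
\]
By induction $0\le z_k\le h(k-1)$, so each $z_k(u)$ is nondecreasing in $k$.
If~\eqref{EqMain} holds, then $\theta_{K+1}(0,u)\le2h$, and hence
\begin{equation}\label{EqSmall}
z_k\le2h(1+hK)=O(n/h)\qquad\text{for all }k\le K+1.
\end{equation}
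We show that~\eqref{EqSmall} fails with probability tending to one.

\paragraph{Some action jumps often in every block.}
For each integer $i\in[\sqrt n,n/2]$, put $w_i=2^{-i}h^{-2}\ge h^{-3/2}$ and
$J_i=\lfloor n/i\rfloor\le\sqrt n$. The time intervals $(w_i/h,\,2w_i/h]$ are
disjoint and lie in $[1,K]$. Split the $i$th interval into $1/h$ blocks of
length $w_i$.

Each block contains $J_i$ disjoint pieces of length at least $w_i/(2J_i)$. A
given action jumps in a given piece with probability at least
$2^{-i}/(4J_i)\ge4^{-i}$. It therefore jumps at least $J_i$ times in the block
with probability at least $4^{-iJ_i}\ge h^2$. The probability that none of the
$h^{-3}$ actions does so is at most $e^{-1/h}$. There are at most $n/h$ blocks.
Thus, with probability tending to one, every block has such an action.

\paragraph{The jumps accumulate.}
Suppose that this event and~\eqref{EqSmall} both hold. In the $i$th interval we
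have $\alpha_k\ge1/(3w_i)$ and $h(k-1)\ge w_i$. A jump of $u$ therefore raises
$z_k(u)$ by at least $(w_i-O(n/h))/(3w_i)\ge1/4$.

Group the blocks into consecutive pairs, and let $\mu$ be the value of
$\min z_k$ at the start of a pair. After the first block,
$\max z_k\ge\mu+J_i/4$. Throughout the second block, every action then
satisfies
\[
z_{k+1}(u)\ge(1-\alpha_k)z_k(u)+\alpha_k(\mu+J_i/4).
\]
Over that block, $\prod_k(1-\alpha_k)\le e^{-1/3}\le3/4$. Each pair thus raises
$\min z_k$ by at least $J_i/16\ge n/(32i)$. Each interval contains $1/(2h)$
pairs, so
\[
\min z_{K+1}\ge\frac n{64h}\sum_{\sqrt n\le i\le n/2}\frac1i
=\Omega\Big(\frac{n\log n}h\Big).
\]
This contradicts~\eqref{EqSmall} for large $n$. \qed

\end{document}
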